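# The cost of forward–reverse simulation for the Schrödinger bridge problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many paths of a reference process must be simulated to obtain one path of its Schrödinger bridge, when the reference is available only through a forward and a reverse simulator. For problems with entropy cost at most $H_0$, we show that $\exp(\Theta(H_0/\varepsilon))$ paths are necessary and sufficient to sample exactly from a Schrödinger process whose marginals are within $\varepsilon$ of the prescribed ones. The constants are absolute. No transition density, smoothness, compact support or mixing condition is required. Under further conditions we approximate the bridge itself at a much smaller cost. In particular, for transition densities bounded above and below, all bounded path functionals can be estimated from $N$ paths at the rate $N^{-1/2+o(1)}$ in every dimension. The reverse simulator is indispensable: without it no finite bound holds, and Hölder classes suffer from the curse of dimensionality.

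## 1. Introduction

Schrödinger asked how a cloud of independent particles most probably moved, given its distributions $\rho_0$ and $\rho_T$ at two times. The answer is the *Schrödinger bridge* $\mathbb P^\star$: the law on paths with these marginals that is closest to the reference dynamics in relative entropy [23].

Let the state space be Polish, with a $\sigma$-finite measure written $dx$. Let $X^x$ be the reference Markov process started at $x$, with law $\mathbb P^x$, and let $q(x,dz)$ be the law of $X_T^x$. A *Schrödinger process* is a probability law of the form
$$
\nu_0(x)\,dx\;\mathbb P^x(d\omega)\;\nu_T(\omega_T). \tag{1}
$$
The computational task is to adjust the *potentials* $\nu_0,\nu_T$ until (1) has the required marginals. As is usual for Sinkhorn's algorithm, we measure success by the marginal error
$$
\operatorname{err}(\mathbb Q)=\|\mathbb Q_0-\rho_0\|_{TV}+\|\mathbb Q_T-\rho_T\|_{TV}.
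$$

For most reference processes $q$ is unknown. Belomestny and Schoenmakers [7] proposed to work only with simulations of $X$ and of a weighted *reverse process* $(Y,\mathcal Y)$, where $\mathcal Y\ge 0$ and
$$
\int \mathbb E[h(x,X_T^x)]\,dx=\int \mathbb E[h(Y_T^z,z)\,\mathcal Y_T^z]\,dz\qquad\text{for all measurable }h\ge0. \tag{2}
$$
For diffusions, such a process is obtained explicitly from the coefficients [24]. The method of [7] inserts kernel regression into the fixed point iteration of [10]. It needs compact supports and a positive, Hölder smooth transition density. Its rate on $\mathbb R^d$ is $N^{-(1+\alpha)/(2(1+\alpha)+d)}$.

This raises the question of what determines the simulation cost in this model. We show that the entropy cost $H$ of the problem, defined in (4), is enough to control it. Let $N(H_0,\varepsilon)$ be the smallest worst-case expected number of simulated paths with which one can sample a Schrödinger process of marginal error at most $\varepsilon$, over all problems with $H\le H_0$. Our main result (Theorems 5 and 8) is
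$$
\exp\Big(\frac{H_0}{10\,\varepsilon}\Big)\ \le\ N(H_0,\varepsilon)\ \le\ \exp\Big(\frac{C\,H_0}{\varepsilon}\Big),\qquad H_0\ge1,\quad \varepsilon\le\tfrac1{100},
$$
with an absolute constant $C$. Block and Polyanskiy [8] found the same order for approximate rejection sampling with a *known* likelihood ratio (see also [9]). So, in the worst case, solving the Schrödinger system for an unknown kernel changes only the constant in the exponent.

We complement this with three results.

- If the log-potentials have an exponential moment, then $\mathbb P^\star$ is approximated within $\varepsilon$ in relative entropy at cost $\exp(O(\log^2(1/\varepsilon)))$ (Theorem 6).
- If $q$ is bounded above and below, as in [7], the cost is $\varepsilon^{-o(1)}$ (Theorem 7). This gives the Monte Carlo rate $N^{-1/2+o(1)}$ without any smoothness.
- None of these upper bounds holds with forward simulation alone (Theorem 9).

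Our algorithms never store a potential. Each iterate is a deterministic function, represented by a procedure that returns a bounded unbiased estimate of its value at a given point. Bernoulli factories let us apply smooth nonlinear operations to such functions exactly, at the price of a constant factor in the cost. The exponent of the cost is then the number of iterations. The standard entropy bound for Sinkhorn's algorithm gives $H/\varepsilon^2$ iterations [3, 22]. We construct an iteration that needs only $O((H+1)/\varepsilon)$ steps, uses smooth operations, keeps the marginal densities bounded at every point, and ends with a law of the form (1) rather than a mixture of such laws.

Statistical work on Schrödinger bridges mostly assumes a known kernel and sampled marginals [6, 26, 27]. In that setting, [27] obtains dimension-free parametric rates for bounded supports. Neural methods such as [16] rely on solving regression problems. We know of no earlier dimension-free bound in the model of [7]. The closest result in spirit comes from graph algorithms. Cohen and Roghani [12] compute approximate bipartite matchings locally with $\Delta^{O(1/\varepsilon)}$ queries, where $\Delta$ is the maximum degree, and this matches the lower bound of [5]. There $\log\Delta$ plays the role of $H$. In our problem, neighbourhoods cannot be enumerated, only an entropy is bounded, and the output must have the form (1).

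Several ingredients are borrowed. Bernoulli factories were developed in [19, 20, 25] and applied to entropy-regularized matching in [17]. Pointwise recursive evaluation is familiar from multilevel Picard methods [18]. We use acceleration by optimistic online learning [15, 21, 29], and restarts in the spirit of [1]. Rates of order $1/\varepsilon$ in the supremum-norm geometry were obtained for bilinear problems in [28]. Our second procedure is related to Newton methods for matrix scaling [2, 13] and to the relaxations in [11].

Section 2 fixes the model and Section 3 describes the main procedure. Upper and lower bounds are stated in Section 4 and applied in Section 5. Section 6 contains the proofs, and the Appendix supplies the facts about Bernoulli factories.

## 2. Schrödinger problem as a concave maximization problem

**Assumption 1.** The probability densities $\rho_0,\rho_T$ can be evaluated, and $\rho_0$ can be sampled. A number $B$ is known such that $\rho_T\le B$ and, for every $z$, $\rho_0(Y_T^z)\mathcal Y_T^z\le B$ almost surely.

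This assumption is in force throughout. For the reverse diffusions of [24], it holds when the densities are bounded and the rate in the exponential weight $\mathcal Y$ is bounded above. For a reversible process one may take $dx$ to be the invariant law, $Y=X$ and $\mathcal Y=1$.

A *call* is a draw from $\rho_0$, or one run of either simulator from a point chosen by the algorithm. The *cost* is the expected number of calls. Arithmetic and auxiliary randomness are free and, as in [7], time discretization is ignored. The letter $C$ denotes absolute constants, which may change from line to line.

Let $\mathsf S$ be the disjoint union of the two *sides* $\mathsf S_0=\{\rho_0>0\}$ and $\mathsf S_T=\{\rho_T>0\}$. Let $\rho$ be the measure of mass $2$ on $\mathsf S$ that equals $\rho_0$ and $\rho_T$ on the respective sides. Norms and inner products refer to $\rho$, except that $\|\cdot\|_\infty$ is the pointwise supremum. Define a sub-Markov kernel $K$, which moves from each side to the other, by
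$$
Kg(x)=\frac{\mathbb E[(\rho_Tg)(X_T^x)]}{B}\quad(x\in\mathsf S_0),\qquad 
Kg(z)=\frac{\mathbb E[(\rho_0g)(Y_T^z)\,\mathcal Y_T^z]}{B}\quad(z\in\mathsf S_T).
$$
By (2),
$$
M(dx,dz):=\rho_0(dx)K(x,dz)=\rho_T(dz)K(z,dx). \tag{3}
$$
With $\mathrm{KL}(\pi|M)=\int\log(d\pi/dM)\,d\pi$, the *entropy cost* is
$$
H:=\inf_{\pi}\mathrm{KL}(\pi|M)=\mathrm{KL}(\mathbb P^\star|\mathbb P^{\rho_0})+\int\rho_T\log\frac B{\rho_T}\,dz. \tag{4}
$$
Here $\pi$ ranges over couplings of $\rho_0$ and $\rho_T$, and $\mathbb P^{\rho_0}$ is the reference started from $\rho_0$. The first term is the usual control cost of the bridge. The second measures the slack in the bound $B$.

For bounded measurable $f$ on $\mathsf S$, put $(f\oplus f)(x,y)=f(x)+f(y)$ and
$$
K_f=e^{f\oplus f}K,\qquad M_f=e^{f\oplus f}M,\qquad D_f=K_f1,\qquad \Phi(f)=\int f\,d\rho-|M_f|,
$$
where $|M_f|$ is the total mass. By (3), the marginals of $M_f$ have density $D_f$ with respect to $\rho$. Consequently
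$$
\Phi(f+u)=\Phi(f)+\langle 1-D_f,u\rangle-\int\big(e^{u\oplus u}-1-u\oplus u\big)\,dM_f, \tag{5}
$$
and $\Phi$ is concave. For every coupling $\pi$, the entropy inequality gives $\int f\,d\rho\le \mathrm{KL}(\pi|M)+\log|M_f|$. Since $\log t\le t-1$ and $\Phi(0)\ge-1$,
$$
\Phi(f)-\Phi(0)\le H. \tag{6}
$$

Let $\mathbb P_f$ be the Schrödinger process with potentials proportional to $\rho_0e^f$ and $\rho_Te^f$. Its endpoint law is $M_f/|M_f|$. Normalization at most doubles the $L^1$ error on each side, so
$$
\operatorname{err}(\mathbb P_f)\le\|1-D_f\|_1,\qquad |M_f|\ge1-\|1-D_f\|_1. \tag{7}
$$

## 3. Recursive simulation procedure

A function $a:\mathsf S\to[-1,1]$ is *estimable at cost $c$* if, for every $x$, we can generate at cost at most $c$ a random variable in $[-2,2]$ with mean $a(x)$. A function bounded by an absolute constant is called estimable if it is so after division by that constant. We always take $c\ge1$, and every use of a procedure is a fresh independent run.

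**Lemma 2.**

(a) If $|a|\le1$ and $a$ has an unbiased estimator of cost $c$ bounded by $A\ge2$, then $a$ is estimable at cost $A^Cc$. In particular, the sum and the product of two functions estimable at cost $c$ are estimable at cost $Cc$.

(b) Let $\Theta$ be smooth near a compact interval $I$, with $|\Theta|\le 1$ on $I$. If $a$ takes values in $I$ and is estimable at cost $c$, then $\Theta(a)$ is estimable at cost $C_{\Theta,I}\,c$.

(c) If $a$ takes values in $[1/4,3/4]$ and is estimable at cost $c$, then a coin with success probability $a(x)$ can be flipped at cost $Cc$.

We use only finitely many pairs $(\Theta,I)$, so the resulting constants are absolute.

A bounded function $f$ is *simulable at cost $c$* if $D_f\le6$ everywhere and, for every $x\in\mathsf S$, a Poisson process with intensity $K_f(x,\cdot)$ can be generated at cost at most $c$. For $x\in\mathsf S_0$ we require its points to be the endpoints of a Poisson process of paths with intensity $B^{-1}e^{f(x)+f(\omega_T)}\rho_T(\omega_T)\,\mathbb P^x(d\omega)$.

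The function $0$ is simulable at cost $1$. Indeed, make a Poisson$(1)$ number of calls, and keep each outcome with probability $\rho_T(X_T)/B$ or $\rho_0(Y_T)\mathcal Y_T/B$, according to the side.

**Lemma 3.** Let $f$ be simulable at cost $c$.

(a) $D_f$ is estimable at cost $Cc$.

(b) One can sample the sub-probability measure $K_f(x,\cdot)/24$ at cost $Cc$, reporting failure with the remaining probability. If $|M_f|>0$, one can sample $\mathbb P_f$ at cost $Cc/|M_f|$.

(c) If $\phi$ is estimable at cost $c$, $|\phi|\le1/4$ and $D_{f+\phi}\le6$, then $f+\phi$ is simulable at cost $Cc$.

Both lemmas are proved in the Appendix.

**One stage.** Fix a smooth $b:\mathbb R\to[0,1]$ with $b=1$ on $(-\infty,2]$ and $b=0$ on $[3,\infty)$. A stage starts from a simulable $f$ and has parameters $R>0$, $\theta\in(0,1/2]$ and $n\in\mathbb N$, with $R\theta\le1/8$. Write
$$
D_k=D_{f+u_k},\qquad r_k=1-D_k,\qquad t_k=\frac{(1-\theta)^{n-k}}{48R\theta}.
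$$
Starting from $u_0=p_0=0$, define functions on $\mathsf S$ for $k=1,\dots,n$ by
$$
\begin{aligned}
\hat p_k&=p_{k-1}+t_kr_{k-1}, & v_k&=\hat p_k\big/\sqrt{1+\hat p_k^2},\\
g_k&=R\big[(1+v_k)\,b(D_{k-1})-1\big], & u_k&=(1-\theta)u_{k-1}+\theta g_k,\\
p_k&=p_{k-1}+t_kr_k .
\end{aligned} \tag{8}
$$
The stage returns $f+u_n$. The momentum $p_k$ accumulates marginal errors, and $v_k$ is a bounded velocity. The factor $b$ overrides the momentum wherever the marginal density becomes too large.

**The full procedure.** Given $J\in\mathbb N$, start from $f^0=0$. For $j=0,\dots,J-1$, obtain $f^{j+1}$ from $f^j$ by a stage with
$$
R_j=2^{J-3-3j},\qquad\theta_j=2^{j-J},\qquad n_j=(j+1)2^{J-j}. \tag{9}
$$
Finally, sample $\mathbb P_{f^J}$ by Lemma 3(b).

## 4. Complexity analysis

### 4.1. Upper bounds

Let $V_f(R)=\sup_{|g|\le R}\Phi(f+g)-\Phi(f)$. One stage realizes most of this gain.

**Proposition 4.** If $f$ is simulable at cost $c$, then $|u_n|\le R$, the function $f+u_n$ is simulable at cost $(R\theta)^{-Cn}c$, and
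$$
\Phi(f+u_n)-\Phi(f)\ge(1-e^{-n\theta})V_f(R)-96R^2\theta^2 .
$$

**Theorem 5.** Let $H_0\ge1$ and $0<\varepsilon\le1/2$. There is $J=J(H_0,\varepsilon)$ such that, for every problem with $H\le H_0$, the procedure of Section 3 returns a path whose law is exactly a Schrödinger process with marginal error at most $\varepsilon$. Its cost is at most $\exp(CH_0/\varepsilon)$.

The next two theorems control the distance to $\mathbb P^\star$ itself. They use a second procedure, a Newton continuation described in Section 6.3.

**Theorem 6.** Suppose that $M_{f^\star}$ is a coupling of $\rho_0$ and $\rho_T$ for some $f^\star\in L^1(\rho)$, so that $\mathbb P^\star=\mathbb P_{f^\star}$. Let $0<\varepsilon\le1/2$, and suppose that $L\ge1$ is known and satisfies $\int_{|f^\star|>L}|f^\star|\,d\rho\le\varepsilon$. Then one can sample a Schrödinger process $\mathbb P_f$ with
$$
\mathrm{KL}(\mathbb P^\star|\mathbb P_f)\le2\varepsilon
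$$
at cost at most $(L/\varepsilon)^{C(L+\log(1/\varepsilon))}$.

The entropy is taken on the whole interval $[0,T]$. If $|f^\star|$ has an exponential moment, then $L=O(\log(1/\varepsilon))$ and the cost is $\exp(O(\log^2(1/\varepsilon)))$.

Now suppose that $q(x,dz)=q(x,z)\,dz$, that $\mathbb E[g(Y_T^z)\mathcal Y_T^z]=\int g(x)q(x,z)\,dx$ for all $z$ and all $g\ge0$, and that for a known $\Lambda\ge2$,
$$
\Lambda^{-1}\le q(x,z)/B\le\Lambda\qquad\text{on }\mathsf S_0\times\mathsf S_T. \tag{10}
$$
This is the setting of [7] without its smoothness and geometric conditions. The classical contraction argument [10] gives a bounded $f^\star$ with $D_{f^\star}\equiv1$. Recall that Hilbert's projective distance between two positive functions is the oscillation of the logarithm of their ratio.

**Theorem 7.** In the setting (10), let $0<\varepsilon\le1$ and $\Lambda_\varepsilon=\Lambda\log(3/\varepsilon)$. At cost $\exp(C\log^2\Lambda_\varepsilon)$ one can sample a Schrödinger process $\mathbb P_f$ with
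$$
\big|\log(d\mathbb P_f/d\mathbb P^\star)\big|\le\varepsilon .
$$
Its potentials are within $\varepsilon/2$ of the true ones in Hilbert's metric. At the same cost, $f$ has at every point an unbiased estimator bounded by $C\log\Lambda_\varepsilon$.

### 4.2. Lower bounds

The lower bounds apply to arbitrary adaptive algorithms, under a weaker requirement on the output. Call an algorithm *$\varepsilon$-accurate* if its output law is within $\varepsilon$, in total variation, of some Schrödinger process with marginal error at most $\varepsilon$.

**Theorem 8.** Let $H_0\ge1$ and $0<\varepsilon\le1/100$. An algorithm that is $\varepsilon$-accurate for all problems with $H\le H_0$ has worst-case cost at least $\exp(H_0/(10\varepsilon))$.

A *forward algorithm* is one that never calls the reverse simulator. Let $\mathcal Q$ be the following class of problems on $[0,1]^d$: both marginals are uniform, and the reference jumps once, at time $T/2$, according to a smooth density $q$ with values in $[1/2,3/2]$. These problems satisfy (10) with $B=3/2$ and $\Lambda=3$, and they have $H\le\log3$.

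**Theorem 9.**

(a) There is an absolute $\varepsilon_0>0$ such that no forward algorithm with finite worst-case cost is $\varepsilon_0$-accurate on $\mathcal Q$, even for $d=1$.

(b) Let $F(x,z)=x_1\operatorname{sgn}(z_1-1/2)$ and $\beta>0$. Let $\mathcal Q_\beta\subset\mathcal Q$ consist of the problems for which $q$ has $\beta$-Hölder norm at most $2$. Every estimator $\widehat F$ computed by a forward algorithm of cost at most $N\ge 1$ satisfies
$$
\sup_{\mathcal Q_\beta}\ \mathbb E\big|\widehat F-\mathbb E^\star F(X_0,X_T)\big|\ge c_{\beta,d}\,N^{-4\beta/(4\beta+d)},\qquad c_{\beta,d}>0.
$$

**Remark 10.** In Theorem 5, the marginal error cannot be replaced by the distance to $\mathbb P^\star$. On $\mathbb Z_n\times\{0,1\}$, let the reference add $0$ or $1$ to the first coordinate with equal probabilities. Let exactly one of these $2n$ moves also flip the second coordinate. Take both marginals uniform on $\mathbb Z_n\times\{0\}$, so that $H=\log2$. The bridge always adds $1$ if the exceptional move adds $0$, and it always adds $0$ otherwise. Finding a uniformly chosen exceptional move takes order $n$ calls.

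## 5. Monte Carlo estimation for Schrödinger processes

**Corollary 11.** In the setting (10), let $F$ be a measurable path functional with $|F|\le1$. For every $n$, the expectation $\mathbb E^\star F$ can be estimated with root mean square error at most $3n^{-1/2}$ at cost
$$
N\le n\exp\big(C\log^2(\Lambda\log 3n)\big).
$$
Thus the error is $N^{-1/2+o(1)}$, uniformly over all state spaces and all kernels with a given $\Lambda$. The same rate holds for $f^\star(z)-f^\star(z')$, for any two given points on the same side.

*Proof.* Apply Theorem 7 with $\varepsilon=n^{-1/2}$ and average $n$ independent runs. For $F$, the bias is at most $e^\varepsilon-1\le2\varepsilon$ and the variance is at most $1/n$. For the potentials, use the unbiased estimator of $f$. ∎

This does not conflict with the lower bound of [7], which concerns the recovery of a whole potential from one forward sample. It shows that such a recovery is unnecessary for simulation, for expectations and for point values. Nor is the kernel matching of forward and reverse paths from [4, 7] needed. By Theorem 9(b), forward algorithms cannot attain this rate on $\mathcal Q_\beta$ when $d>4\beta$.

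**Remark 12.** The entropy cost can stay bounded as $d\to\infty$ in cases where (10) fails. Let $dX=-\nabla U(X)\,dt+\sqrt2\,dW$ with $U$ smooth and $\nabla^2U\ge I$. Take the invariant law as $dx$, and let $\rho_0,\rho_T\le B$. Conforti's entropic Talagrand inequality [14] bounds the entropy of $\mathbb P^\star$ relative to the stationary process by
$$
(1-e^{-T})^{-1}\Big(\int\rho_0\log\rho_0\,dx+\int\rho_T\log\rho_T\,dx\Big).
$$
Hence $H\le\coth(T/2)\log B$, and Theorem 5 gives a cost that does not depend on $d$ or $U$.

In general $H$ does grow with the dimension. Our absolute constants are also large, so these are complexity results rather than tuned algorithms. We do not claim that the costs in Theorems 6 and 7 are optimal.

## 6. Proofs

### 6.1. Proof of Proposition 4

*Pointwise bounds.* Since $|g_k|\le R$, we have $|u_k|\le R$ and $|u_k-u_{k-1}|\le2R\theta\le1/4$. Therefore
$$
e^{-1/2}D_{k-1}\le D_k\le e^{1/2}D_{k-1}. \tag{11}
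$$
We show by induction that $D_k\le6$. If $D_{k-1}(x)\le3$, this follows from (11). Otherwise $g_k(x)=-R$, so $g_k(x)+g_k(y)\le0$ for all $y$. Hölder's inequality then gives
$$
D_k(x)\le\int e^{(1-\theta)(u_{k-1}(x)+u_{k-1}(y))}K_f(x,dy)\le D_{k-1}(x)^{1-\theta}D_0(x)^\theta\le6 .
$$
Next, $g_k\le Rv_k$, with equality unless $D_{k-1}>2$. In that case (11) gives $r_k<0$. Thus, everywhere,
$$
r_kg_k\ge R\,r_kv_k. \tag{12}
$$

*The gain.* Put $w_k=(u_{k-1}-u_k)\oplus(u_{k-1}-u_k)$ and $\mathcal B_k=\int(e^{w_k}-1-w_k)\,dM_{f+u_k}$. For $w\le\log2$ we have $(e^w-1)^2\le4(e^w-1-w)$. Indeed, the difference of the two sides vanishes at $0$ and has derivative $2(e^w-1)(2-e^w)$. Since $|w_k|\le1/2$, the Cauchy–Schwarz inequality, the bound $D_k\le6$ and (3) give
$$
\|r_k-r_{k-1}\|_2^2\le12\int(e^{w_k}-1)^2\,dM_{f+u_k}\le48\,\mathcal B_k. \tag{13}
$$

Let $A_k=(1-\theta)^{n-k}$, $\alpha_k=A_k-A_{k-1}=\theta A_k$ and $\eta=1/(48R\theta^2)$. Then $t_k=\eta\alpha_k$ and $A_{k-1}(u_{k-1}-u_k)=\alpha_k(u_k-g_k)$. Fix $g$ with $|g|\le R$, and put $\Delta_k=\Phi(f+g)-\Phi(f+u_k)$. By (5) and (12),
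$$
\begin{aligned}
A_k\Delta_k-A_{k-1}\Delta_{k-1}
&\le\alpha_k\langle r_k,g-u_k\rangle+A_{k-1}\big(\langle r_k,u_{k-1}-u_k\rangle-\mathcal B_k\big)\\
&\le\alpha_k\langle r_k,g-Rv_k\rangle-A_{k-1}\mathcal B_k .
\end{aligned} \tag{14}
$$
The function $\Psi(p)=\sqrt{1+p^2}$ satisfies $0\le\Psi''\le1$ and $\Psi'(\hat p_k)=v_k$. Expanding both $\Psi(p_k)$ and $\Psi(p_{k-1})$ at $\hat p_k$ yields
$$
\Psi(p_k)-\Psi(p_{k-1})\le t_kv_kr_k+\tfrac12t_k^2(r_k-r_{k-1})^2 .
$$
Also $\sum_kt_kr_kg=p_ng\le R\Psi(p_n)$. Using $\int\Psi(p_0)\,d\rho=2$ and (13), we obtain
$$
\sum_{k=1}^n\alpha_k\langle r_k,g-Rv_k\rangle\le\frac{2R}\eta+24R\eta\sum_{k=1}^n\alpha_k^2\mathcal B_k .
$$
Here $24R\eta\alpha_k^2=A_k^2/2\le A_{k-1}$. Summing (14) therefore gives
$$
\Delta_n\le A_0\Delta_0+96R^2\theta^2\le e^{-n\theta}V_f(R)+96R^2\theta^2 .
$$
Taking the supremum over $g$ proves the stated inequality.

*The cost.* The momentum is not bounded by an absolute constant, so we represent it by the unit vector $\mathbf n(p)=(p,1)/\sqrt{1+p^2}$. Suppose that both coordinates of $\mathbf n(p)$, and a function $a$ with $|a|\le1$, are estimable at cost $c'$.

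Each of $\mathbf n(2p)$, $\mathbf n(p/2)$ and $\mathbf n(p+a)$ is obtained by applying to $\mathbf n(p)$ a matrix with singular values in $[1/2,2]$ and then normalizing. This uses sums, products and the function $t^{-1/2}$ on $[1/4,4]$. By Lemma 2, all three vectors are estimable at cost $Cc'$. Halving $i$ times, adding $a$ and doubling $i$ times shows that $\mathbf n(p+2^ia)$ is estimable at cost $C^{2i+1}c'$.

Now suppose that $f+u_{k-1}$ is simulable, and that $u_{k-1}/R$ and $\mathbf n(p_{k-1})$ are estimable, all at cost $c_{k-1}$. We have $|r_{k-1}|,|r_k|\le5$ and $5t_k\le1/(R\theta)$, so we may take $i=\lceil\log_2(1/(R\theta))\rceil$ above. We obtain in turn:

1. an estimator of $D_{k-1}$, by Lemma 3(a);
2. an estimator of $\mathbf n(\hat p_k)$, whose first coordinate is $v_k$;
3. estimators of $g_k/R$, $u_k/R$ and $u_k-u_{k-1}$, by Lemma 2;
4. simulability of $f+u_k$, by Lemma 3(c);
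5. estimators of $D_k$ and $\mathbf n(p_k)$.

Hence $c_k\le(R\theta)^{-C}c_{k-1}$, with $c_0=c$. ∎

### 6.2. Proof of Theorem 5

Write $V_j=V_{f^j}$ and $s_j=V_j(R_j)/R_j$ for $0\le j\le J$, where $R_J$ is also given by (9). By concavity of $\Phi$, the ratio $V_j(R)/R$ is nonincreasing in $R$. Since $|f^{j+1}-f^j|\le R_j$, Proposition 4 gives
$$
\begin{aligned}
V_{j+1}(R_{j+1})&\le V_j(R_j+R_{j+1})-\big(\Phi(f^{j+1})-\Phi(f^j)\big)\\
&\le R_{j+1}s_j+e^{-j-1}R_js_j+96R_j^2\theta_j^2 .
\end{aligned}
$$
Dividing by $R_{j+1}=R_j/8$, we get
$$
s_{j+1}\le(1+8e^{-j-1})s_j+96\cdot2^{-J-j}.
$$
By (6), $s_0\le8H2^{-J}$. The product of the factors $1+8e^{-j-1}$ converges, so $s_J\le C(H+1)2^{-J}$.

Apply (5) at $f^J$ with $u=R_J\operatorname{sgn}(1-D_{f^J})$. As $|M_{f^J}|\le6$, this gives $V_J(R_J)\ge R_J\|1-D_{f^J}\|_1-24R_J^2$. Therefore
$$
\|1-D_{f^J}\|_1\le s_J+24R_J\le C(H+1)2^{-J}. \tag{15}
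$$

Since $R_j\theta_j=2^{-3-2j}$, the function $f^J$ is simulable at a cost whose logarithm is at most
$$
C\sum_{j<J}(j+1)(2j+3)2^{J-j}\le C2^J .
$$
Choose the least $J\ge1$ for which the bound (15), with $H_0$ in place of $H$, is at most $\varepsilon$. Then $2^J\le CH_0/\varepsilon$. The theorem follows from (7) and Lemma 3(b). ∎

### 6.3. Proof of Theorem 6

We first solve a relaxed Schrödinger system. Fix $\kappa\in(0,1)$ and put $\gamma=1-\kappa$. Add a point $\partial$ to $\mathsf S$, and let $\bar K(x,\cdot)=K(x,\cdot)+\delta_\partial$. For bounded $f$ on $\mathsf S\cup\{\partial\}$, define on $\mathsf S$
$$
r_f=f+\gamma\log\bar Ke^f,\qquad P_f(x,dy)=\frac{e^{f(y)}\bar K(x,dy)}{\bar Ke^f(x)} .
$$
Let $Q_f$ be the restriction of $P_f$ to $\mathsf S$, and put
$$
G_f=\sum_{i\ge0}(\gamma Q_f)^i,\qquad \delta(f)=\|G_f|r_f|\|_\infty .
$$
Then $|r_f|\le\delta(f)$, $G_f1\le1/\kappa$ and $G_f[P_f(\cdot,\partial)]\le1$. Moreover,
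$$
r_{f+\phi}=r_f+\phi+\gamma\log P_fe^\phi. \tag{16}
$$
The next lemma shows that Newton's method converges quadratically in terms of $\delta$, with a constant that does not depend on $\kappa$.

**Lemma 13.** Let $w=|\phi+\gamma P_f\phi|$. If $|\phi|\le a$ and $G_fw\le a$, where $a\le1/10$, then
$$
0\le G_{f+\phi}\big[\gamma(\log P_fe^\phi-P_f\phi)\big]\le5a^2 .
$$

*Proof.* Write $P=P_f$ and $P'=P_{f+\phi}$. Let $U=G_fw$ with $U(\partial)=0$, so that $U-\gamma PU=w$ and $0\le U\le a$. Let $\sigma_\phi(x)$ and $\sigma_U(x)$ be the standard deviations of $\phi$ and $U$ under $P(x,\cdot)$. Then
$$
\gamma P(\phi^2)-\phi^2\ge\gamma\sigma_\phi^2+(\gamma P\phi)^2-\phi^2\ge\gamma\sigma_\phi^2-2aw,
$$
and the same inequality holds with $U$ in place of $\phi$. Hence the function $W=4aU-U^2-\phi^2$, which takes values in $[-a^2,3a^2]$, satisfies
$$
W-\gamma PW\ge\gamma(\sigma_\phi^2+\sigma_U^2).
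$$
The standard deviation of $W$ is at most $4a\sigma_U+2a\sigma_\phi$, and that of $e^\phi$ is at most $e^a\sigma_\phi$. Since $4ae^{2a}\le1/2$,
$$
|P'W-PW|=\frac{|\operatorname{Cov}_P(e^\phi,W)|}{Pe^\phi}\le e^{2a}\sigma_\phi(4a\sigma_U+2a\sigma_\phi)\le\tfrac12(\sigma_\phi^2+\sigma_U^2).
$$
Thus $W-\gamma P'W\ge\gamma\sigma_\phi^2/2$. Applying $G_{f+\phi}$ gives
$$
\tfrac12G_{f+\phi}[\gamma\sigma_\phi^2]\le W-W(\partial)\,G_{f+\phi}[\gamma P'(\cdot,\partial)]\le4a^2 .
$$
Finally, $0\le\log Pe^\phi-P\phi\le\frac12e^{2a}\sigma_\phi^2$ by Jensen's inequality and Taylor's formula, and $4e^{2a}\le5$. ∎

**Proposition 14.** Let $L\ge3$ and $0<\kappa\le1/(10L)$. There is a function $f$, simulable at cost $\kappa^{-C(L+\log(1/\kappa))}$, such that everywhere on $\mathsf S$
$$
|f|\le L+2,\qquad |D_f+e^{f-L}-1|\le3\kappa L .
$$
It is the sum of a constant in $[-3,0]$ and at most $C(L+\log(1/\kappa))$ functions that are estimable at the same cost.

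*Proof.* Start from $f(\partial)=3$ and $f=-3\gamma$ on $\mathsf S$. Then $|r_f|$ and $Q_f1$ are at most $e^{-5}$, so $\delta(f)\le0.06$.

Put $\zeta=\kappa/100$ and $\ell=\lceil\kappa^{-1}\log(100/\kappa^2)\rceil$. A step of length $h\in[0,0.03]$ replaces $f$ by $f+\phi$, where
$$
\phi(\partial)=-h,\qquad\phi=\sum_{i<\ell}(-\gamma Q_f)^i\big(\gamma hP_f(\cdot,\partial)-r_f\big)\quad\text{on }\mathsf S. \tag{17}
$$
Suppose that $\delta(f)\le0.06$. Telescoping gives $\phi+\gamma P_f\phi=-r_f+\xi$ with $|\xi|\le\gamma^\ell\le\kappa\zeta$. Hence Lemma 13 applies with $a=\delta(f)+h+\zeta\le1/10$. Together with (16), it gives
$$
\delta(f+\phi)\le5a^2+\zeta\le0.06 .
$$
After at most $CL$ steps we reach $f(\partial)=-L$. We then take steps with $h=0$. Each of them replaces $a=\delta(f)+\zeta$ by at most $a/2+2\zeta$. After $C\log(1/\kappa)$ such steps, $|r_f|\le\kappa$.

At every step, $f(\partial)\in[-L,3]$ and $|r_f|\le0.1$. This gives successively $\log\bar Ke^f\ge-L$, then $f\le L+0.1$, then $\log\bar Ke^f\le L+1$. Hence $|f|\le L+2$. The identity
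$$
\log\big(D_f+e^{f+f(\partial)}\big)=r_f+\kappa\log\bar Ke^f
$$
shows that $D_f\le2$ throughout. At the end, its right side is at most $2\kappa L\le1/5$ in absolute value, which gives the stated bound.

For the cost, we maintain three things: simulability of $f$, a sampler for $P_f$, and an estimator of $r_f$. Initially all three cost at most $C$, by thinning, rejection sampling and Lemma 2. Running the chain $P_f$ for at most $\ell$ steps gives an unbiased estimator of (17) bounded by $2\ell+1$. By Lemma 2(a), $\phi$ is estimable at $\kappa^{-C}$ times the current cost.

Lemma 3(c) then makes $f+\phi$ simulable. We sample $P_{f+\phi}$ by proposing $y$ from $P_f$ and accepting with probability $e^{\phi(y)}/2$. We estimate $r_{f+\phi}$ by (16) and Lemma 2. Thus each step multiplies the cost by at most $\kappa^{-C}$. ∎

To prove Theorem 6, let $g$ be the truncation of $f^\star$ to $[-L,L]$. Truncation is odd, nondecreasing and $1$-Lipschitz, so $g\oplus g$ lies between $0$ and $f^\star\oplus f^\star$. Thus $e^{g\oplus g}-e^{f^\star\oplus f^\star}\le1$, and this difference vanishes unless $|f^\star|>L$ at one of the two points. Since $K1\le1$,
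$$
\Phi(f^\star)-\Phi(g)\le\int_{|f^\star|>L}(|f^\star|-L+1)\,d\rho\le\varepsilon .
$$

Take $f$ from Proposition 14 with $L'=L+\log(1/\varepsilon)+3$ in place of $L$, and with $\kappa=\varepsilon/(100L'^2)$. The concave functional $u\mapsto\Phi(u)-\int e^{u-L'}d\rho$ has gradient $1-D_f-e^{f-L'}$ at $f$. Hence
$$
\Phi(g)-\Phi(f)\le2e^{L-L'}+3\kappa L'\|g-f\|_1\le2e^{-3}\varepsilon+12\kappa L'^2\le\varepsilon .
$$
Since $\mathrm{KL}(\mathbb P^\star|\mathbb P_f)=\int(f^\star-f)\,d\rho+\log|M_f|$, it follows that
$$
\mathrm{KL}(\mathbb P^\star|\mathbb P_f)+\big(|M_f|-1-\log|M_f|\big)=\Phi(f^\star)-\Phi(f)\le2\varepsilon .
$$
Both terms on the left are nonnegative. This proves the entropy bound and shows that $|M_f|\ge e^{-2}$. Lemma 3(b) and Proposition 14 give the cost. ∎

### 6.4. Proof of Theorem 7

*The starting point.* Apply Proposition 14 with $L=A\log\Lambda$ and $\kappa=e^{-3L}$, where $A$ is a large absolute constant. The cost is $\exp(C\log^2\Lambda)$. With $\lambda=e^{-L}$,
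$$
|e^f(\lambda+Ke^f)-1|\le\lambda^2. \tag{18}
$$
By (10) and (18), the values of $e^f$ on each side differ by a factor of at most $2\Lambda^2$. Let $I_0,I_T$ be the integrals of $e^f$ over the two sides. Integrating (18) over each side gives
$$
|I_0-I_T|\le2\lambda,\qquad I_0I_T\le\Lambda|M_f|\le2\Lambda .
$$
Hence $I_0,I_T\le2\Lambda$ and $e^f\le4\Lambda^3$. By (18) again, $|\log D_f|\le\delta_0:=10\Lambda^{3-A}$.

*Newton steps without relaxation.* In this subsection write $r=\log D_f$ and $\Pi_f=K_f/D_f$. Let $\operatorname{osc}$ denote the larger of the oscillations on the two sides. For every bounded $f$, (10) shows that $\Pi_f(x,\cdot)$ dominates $\Lambda^{-2}$ times a probability measure that depends only on the side of $x$. Therefore
$$
\operatorname{osc}(\Pi_fu)\le(1-\Lambda^{-2})\operatorname{osc}(u). \tag{19}
$$
Suppose that $|r|\le\delta\le\delta_0$. Put $\Pi=\Pi_f$, $\ell=\lceil\Lambda^2\log(1/\delta)\rceil$ and
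$$
\phi=-\sum_{i<\ell}(-\Pi)^ir-\tfrac12(-\Pi)^\ell r .
$$
Then $|\phi|\le(\ell+1)\delta$ and
$$
r+\phi+\Pi\phi=\tfrac12(-1)^\ell(\Pi^\ell r-\Pi^{\ell+1}r).
$$

Let $\mu_0,\mu_T$ be the marginals of $M_f/|M_f|$, which $\Pi$ interchanges. By (19), on either side the functions $\Pi^\ell r$ and $\Pi^{\ell+1}r$ are within $2\delta^2$ of the numbers $\mu_0(r)$ and $\mu_T(r)$, in some order. The function $e^r-1$ has the same $\rho$-integral over both sides, so
$$
|M_f|\,|\mu_0(r)-\mu_T(r)|\le\int|re^r-e^r+1|\,d\rho\le C\delta^2 .
$$
Also $0\le\log\Pi e^\phi-\Pi\phi\le\|\phi\|_\infty^2/2$ by Hoeffding's lemma. Consequently
$$
|\log D_{f+\phi}|=|r+\phi+\log\Pi e^\phi|\le C\ell^2\delta^2 .
$$
If $A$ is large enough, then for all $\delta\le\delta_0$ this is at most $\delta^{3/2}$, and moreover $|\phi|\le1/4$ and $D_f\in[1/2,2]$.

By Lemmas 2 and 3, we can estimate $r$ and sample $\Pi$ at a constant multiple of the current cost. So $\phi$ has an unbiased estimator bounded by $2\ell+1$, and the step multiplies the cost by at most $\ell^C$. We repeat it until $\delta\le\varepsilon/(4\Lambda^2)$. This takes at most $C\log\Lambda_\varepsilon$ steps, each with $\ell\le\Lambda_\varepsilon^C$. The total cost is $\exp(C\log^2\Lambda_\varepsilon)$. Summing the estimators of all increments gives the required estimator of $f$.

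*Conclusion.* The function $u=f-f^\star$ satisfies
$$
u=r-(\log Ke^f-\log Ke^{f^\star})=r-\int_0^1\Pi_{f^\star+tu}u\,dt .
$$
By (19), $\operatorname{osc}(u)\le2\Lambda^2\delta\le\varepsilon/2$, which is the bound in Hilbert's metric. Thus $\log(d\mathbb P_f/d\mathbb P^\star)$ has oscillation at most $\varepsilon$. Both laws have mass one, so its absolute value is at most $\varepsilon$. ∎

### 6.5. Proof of Theorem 8

We adapt the rare-event example of [8]. Let $k=\lfloor1/(4\varepsilon)\rfloor$ and $p=e^{-kH_0}$. Let $n\ge k/\varepsilon$ be a multiple of $k$, and put $I=\{1,\dots,n/k\}$. The state space is $\{1,\dots,n\}\times\{0,1\}$ with counting measure. Both marginals are uniform on $\{1,\dots,n\}\times\{0\}$.

Given a permutation $\sigma$ of $I$, the reference moves only at time $T/2$. If $i\notin I$, it stays at $(i,j)$. If $i\in I$, it moves to $(\sigma(i),j)$ with probability $p$, and to $(i,1-j)$ otherwise. This kernel is doubly stochastic. Its transpose is a reverse process with $\mathcal Y=1$, and we take $B=1/n$. There is exactly one coupling of finite entropy, and $H=k^{-1}\log(1/p)=H_0$.

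An $\varepsilon$-accurate algorithm must return endpoints $((i,0),(\sigma(i),0))$, for some $i\in I$, with probability at least $1/k-2\varepsilon\ge2\varepsilon$.

Let $\sigma$ be uniformly random, and let $N$ be the worst-case cost. Given the past, each call takes a branch of probability $p$ with probability at most $p$. So the probability that this ever happens is at most $pN$. If it never happens, the answers are independent of $\sigma$, and the output has the required form with probability at most $k/n\le\varepsilon$. Hence $pN\ge\varepsilon$, and
$$
N\ge\varepsilon e^{H_0/(5\varepsilon)}\ge e^{H_0/(10\varepsilon)} .\qquad∎
$$

### 6.6. Proof of Theorem 9

Fix a smooth $\psi$, compactly supported in $(0,1)^d$, with $|\psi|\le1$, $\int\psi=0$ and $\int\psi^2\ge1/2$. Let $1/h$ be an even integer. Divide $\{z_1<1/2\}$ into $h^{-d}/2$ cubes of side $h$, and let $\psi_j$ be the rescaled copy of $\psi$ on the $j$-th cube. For $0<a\le1/2$ and signs $\omega_j$, put
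$$
w=w_\omega=a\sum_j\omega_j\psi_j,\qquad q_\omega(x,z)=1+x_1w_\omega(z).
$$
We compare the kernel $q\equiv1$ with $q_\omega$ for uniformly random signs.

*The bridges differ.* Let $\mu$ be the endpoint law of a Schrödinger process for $q_\omega$ with marginal error $\varepsilon\le1/24$. Normalize its potential $\nu_0$ to a probability measure. Let $m$ and $v$ be the mean and variance of $x_1$ under $\nu_0$. Since $q_\omega\in[1/2,3/2]$, the measure $\nu_0$ dominates one third of the first marginal of $\mu$. So $m$ and $v$ are bounded below by a positive absolute constant. Moreover,
$$
\mathbb E_\mu[x_1\mid z]=m+\frac{v\,w(z)}{1+m\,w(z)} .
$$
The function $w$ is supported in $\{z_1<1/2\}$, with $\int w=0$ and $\int w^2\ge a^2/4$. Therefore
$$
\mu(F)\ge vm\int\frac{w^2}{1+mw}\,dz-2\varepsilon\ge c_0a^2-2\varepsilon \tag{20}
$$
with an absolute $c_0>0$. For $q\equiv1$, the same calculation gives $|\mu(F)|\le2\varepsilon$.

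*Forward calls do not detect this.* A forward call at $x$ can be produced from one draw of the density $1+w$: keep the draw with probability $x_1$, and otherwise replace it by a uniform point. So $n$ adaptive calls are no more informative than $n$ independent draws of $1+w$. The standard second moment calculation bounds the $\chi^2$-divergence of their mixture law from the uniform law:
$$
1+\chi^2=\mathbb E_{\omega,\omega'}\Big(1+\int w_\omega w_{\omega'}\Big)^n\le\cosh(na^2h^d)^{h^{-d}/2}\le\exp(n^2a^4h^d/4).
$$
An algorithm of cost at most $N$ makes more than $N/\tau$ calls with probability at most $\tau$. Hence its output laws under $q\equiv1$ and under the mixture differ in total variation by at most
$$
2\tau+\tfrac12\Big(\exp\big(N^2a^4h^d/(4\tau^2)\big)-1\Big)^{1/2}. \tag{21}
$$

For (a), take $a=1/2$ and $\tau=\varepsilon_0$, and let $h\to0$. By (21), the two means of $F$ at the output differ by at most $4\varepsilon_0+o(1)$. By (20), $\varepsilon_0$-accuracy forces a difference of at least $c_0/4-8\varepsilon_0$. This is impossible when $\varepsilon_0$ is small.

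For (b), take $a=c_1h^\beta$, with $c_1=c_1(\beta,d)$ so small that all $q_\omega$ belong to $\mathcal Q_\beta$. Take $\tau=1/8$, and choose $h\asymp N^{-2/(4\beta+d)}$ so that (21) is at most $1/2$. By (20) with $\varepsilon=0$, the target equals $0$ for $q\equiv1$ and is at least $c_0a^2$ for every $q_\omega$. The test $\{\widehat F>c_0a^2/2\}$ errs with probability at least $1/4$ under one of the two hypotheses. So the maximal risk is at least $c_0a^2/8\asymp N^{-4\beta/(4\beta+d)}$. ∎

## Appendix A. Bernoulli factories and Poisson thinning

We use the following result of Huber [20, Theorem 1]. *Let $A>1$ and $\tau\in(0,1)$. There is an algorithm which, from independent coins with unknown success probability $p\le(1-\tau)/A$, produces a coin with success probability $Ap$. The number of flips is a stopping time with mean at most $9.5A/\tau$.*

All subroutines are run afresh, so their expected costs combine by Wald's identity. Lemma 2(b) is a weak form of the main theorem of [19]. We include a direct proof.

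**Proof of Lemma 2.** An estimator $Z\in[-2,2]$ of $a$ gives a coin with success probability $1/2+a/4$: declare success with conditional probability $1/2+Z/4$. Conversely, such a coin gives an estimator with values $\pm2$.

(a) Let $n=\lceil\log_2A\rceil$. The function $2^{-n}a$ is estimable at cost $c$. It therefore suffices to show that an estimable $a'$ with $|a'|\le1/2$ can be doubled at a constant factor in the cost. Start from a coin with $p=1/2+a'/4\in[3/8,5/8]$. Two applications of Huber's algorithm with $\tau=1/6$, each followed by taking the complement, give
$$
p\ \mapsto\ \tfrac43p\ \mapsto\ 1-\tfrac43p\ \mapsto\ \tfrac32-2p\ \mapsto\ 2p-\tfrac12=\tfrac12+\tfrac{2a'}4 .
$$
Sums and products of independent estimators are bounded and unbiased, which gives the second claim.

(b) We may assume that $I\subset[-1,1]$. Extend $\Theta$ from $I$ to a smooth $2\pi$-periodic function $\sum_kc_ke^{\mathrm ikt}$. Treat complex functions through their real and imaginary parts.

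Let $Z_1,Z_2,\dots$ be independent estimators of $a$, and let $\mathcal N$ be an independent Poisson$(2)$ variable. Then $e^2\prod_{j\le \mathcal N}(\mathrm iZ_j/2)$ is bounded by $e^2$ and has mean $e^{\mathrm ia}$. Binary exponentiation, with part (a) applied after each multiplication, makes $e^{\mathrm ika}$ estimable at cost $(2+|k|)^Cc$.

Choose $k$ with probability proportional to $|c_k|$, and multiply the estimator of $e^{\mathrm ika}$ by $(c_k/|c_k|)\sum_l|c_l|$. The real part is a bounded unbiased estimator of $\Theta(a)$. Its cost is at most $C_{\Theta,I}\,c$, because $c_k$ decays faster than any power of $|k|$. One more application of (a) finishes the proof.

(c) By (a), the function $4a-2$ is estimable at cost $Cc$. The associated coin has success probability $a$. ∎

**Proof of Lemma 3.** (a) The Poisson process is empty with probability $e^{-D_f}\in[e^{-6},1]$. Apply Lemma 2(b) with $\Theta=-\frac16\log$.

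(b) Keep each point with probability $1/12$. The number of remaining points is Poisson with mean $t=D_f(x)/12\le1/2$. If any remain, choose one uniformly and accept it with probability $t/(2(1-e^{-t}))$. This is a smooth function of $t$ with values in $[1/2,3/4]$, so the coin is available by (a) and Lemma 2. The total probability of acceptance is $t/2$, and the accepted point has the sub-probability law $K_f(x,\cdot)/24$.

To sample $\mathbb P_f$, draw $x\sim\rho_0$ and run this procedure, repeating both steps until a path is accepted. Each trial succeeds with probability $|M_f|/24$.

(c) Superpose four independent copies of the Poisson process. Keep each point $y$ if two fresh coins, with success probabilities $e^{\phi(x)}/2$ and $e^{\phi(y)}/2$, both succeed. These probabilities lie in $[1/4,3/4]$, so Lemma 2 provides the coins. The result is a Poisson process with intensity $K_{f+\phi}(x,\cdot)$, and the attached paths are thinned in the same way. The expected number of points examined is at most $24$. ∎
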